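\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Tmap}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Quadratically regularized transport to a strongly\\ log-concave measure is nearly entropic in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare quadratic and entropic regularization of optimal transport when the dimension $d$ is large. Suppose that one marginal satisfies a Poincar\'e inequality and the other is strongly log-concave, with constants independent of $d$, and that both densities are at most $e^{O(d)}$. We prove that for every weight $\gamma\ge e^{-O(d)}$ the quadratically regularized plan is within $O(\log d)$ nats of an entropic plan, even when it carries order $d$ nats of mutual information. The order $\log d$ is sharp, and the upper bound extends to every $L^p$ penalty with $1<p<\infty$. We prove the same bound for a fixed number of steps of the regularized Wasserstein gradient flow of Frogner and Poggio. There we require $|\log\gamma|=O(d)$, a strongly log-concave and log-smooth initial density, and a potential whose Hessian is bounded, not too negative for the timestep, and, for more than one step, nearly constant. For an isotropic Ornstein-Uhlenbeck process with isotropic Gaussian initial law, we compute the error per coordinate of their $L^2$ scheme as $d\to\infty$. It vanishes with the timestep $\tau$ if and only if $\gamma^{2/d}=o(\tau)$.
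\end{abstract}

\section{Introduction}

Optimal transport is usually computed with a convex penalty on the transport plan. The two common penalties are the entropy \cite{cuturi} and the squared $L^2$ norm \cite{blondel,lorenz}, and they are regarded as qualitatively different. An entropic plan is smooth and has full support. A quadratically regularized plan is sparse.

Frogner and Poggio \cite{fp} placed a general convex penalty inside the variational scheme of Jordan, Kinderlehrer and Otto \cite{jko}, in order to infer the density of a diffusion in dimensions where grids are unusable. They asked how the accuracy depends on the dimension, and examined this numerically with the $L^2$ penalty and weight $\gamma=10^{-6}$. They name the penalty as a source of bias, but do not estimate that bias.

The later theory of quadratic regularization mostly fixes the dimension and lets $\gamma\to0$. Its small parameter is $\gamma^{2/(d+2)}$. For $\gamma=10^{-6}$ and $d=100$ this number is $0.76$, so a different description is needed in high dimensions.

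In this paper we show that entropic transport supplies that description. Suppose one marginal satisfies a Poincar\'e inequality, the other is strongly log-concave, and both densities are at most $e^{O(d)}$. No product structure or smoothness is assumed. For $\gamma=e^{-rd}$ with $r>0$ fixed, we prove that the quadratic plan $\pi_{2,\gamma}$ and a suitable entropic plan $\pi^\eps$ satisfy
\begin{equation}\label{eq:intro}
\KL(\pi_{2,\gamma}\,\|\,\pi^\eps)\le(1+o(1))\log d .
\end{equation}
For comparison, the divergence of $\pi_{2,\gamma}$ from the independent coupling is $rd+O(\log d)$. The proof assigns a temperature to each point $x$, namely the mean slack of the dual constraint. Convexity shows that the conditional law given $x$ is close to a Gibbs law at about that temperature. The Poincar\'e inequality then shows that one temperature serves for most $x$.

A second argument treats the scheme of \cite{fp}, in which the penalty is taken relative to Lebesgue measure and one marginal is free. Under the regularity assumptions of Section \ref{sec:flow}, each $L^2$ step is within $O(\log d)$ nats of the entropic step whose coupling has differential entropy $\log\gamma$. In the Gaussian example of Section \ref{sec:ou}, this makes the limiting error per coordinate the same for every weight with $\log\gamma=o(d)$.

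Section 2 gives background and related work. Section 3 treats fixed marginals, and Section 4 the gradient flow. Section 5 discusses sharpness and consequences, and Section 6 the Ornstein-Uhlenbeck process. Proofs are in the appendices.

\section{Background and related work}

\subsection{Notation}

We work in $\R^d$ with $d\ge2$, and identify a measure with its Lebesgue density when it has one. $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$, and $\mathrm P_1\pi,\mathrm P_2\pi$ are the marginals of $\pi$. For $\pi\in\Pi(\mu,\nu)$, the cost and the mutual information are
\[
\Cost(\pi)=\int\tfrac12|x-y|^2\,d\pi,\qquad I(\pi)=\KL(\pi\|\mu\otimes\nu).
\]
The differential entropy is $h(m)=-\int m\log m$. A density $e^{-U}$ is \emph{$\alpha$-strongly log-concave} if $U-\alpha|\cdot|^2/2$ is convex, with the value $+\infty$ allowed. Inequalities between symmetric matrices refer to the semidefinite order, and a scalar stands for that multiple of the identity. Positive constants $c,C$ may change between occurrences. They depend only on the parameters indicated, and never on $d$.

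\subsection{Regularized transport and regularized gradient flows}

For $1<p<\infty$ and $\gamma,\eps>0$, let $\pi_{p,\gamma}$ and $\pi^\eps$ be the minimizers over $\Pi(\mu,\nu)$ of, respectively,
\begin{equation}\label{eq:static}
\Cost(\pi)+\frac\gamma p\int\Big(\frac{d\pi}{d(\mu\otimes\nu)}\Big)^p d(\mu\otimes\nu)
\qquad\text{and}\qquad \Cost(\pi)+\eps I(\pi).
\end{equation}

The Fokker-Planck equation $\partial_t\rho=\Delta\rho+\operatorname{div}(\rho\nabla w)$ is the Wasserstein gradient flow of the free energy $f(\mu)=\int(w+\log\mu)\mu$. For a timestep $\tau>0$ put $J(\pi)=\Cost(\pi)+\tau f(\mathrm P_1\pi)$. An \emph{$L^p$ step} and an \emph{entropic step} from $\rho$ minimize, respectively,
\begin{equation}\label{eq:steps}
J(\pi)+\frac\gamma p\int\pi^p\,dx\,dy\qquad\text{and}\qquad J(\pi)-\eps h(\pi)
\end{equation}
over densities $\pi$ with finite second moment and $\mathrm P_2\pi=\rho$. The output is $\mathrm P_1\pi$. For $p=2$, the first objective is half the primal objective of \cite{fp}, with their $L^2$ regularizer and unit inverse temperature.

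\subsection{The effect of regularization}

{\bf Small weights in fixed dimension.} Eckstein and Nutz \cite{en} found the rate $\gamma^{2/(d+2)}$ for the value of the quadratic problem. Garriz-Molina, Gonz\'alez-Sanz and Mordant \cite{ggm} identified its constant through the porous medium equation; see \cite{cgn} for further sharp asymptotics. The support and the potentials are studied in \cite{nutz,gn,ckx}. To our knowledge, no earlier result compares the quadratic and entropic plans with a bound sublinear in $d$.

{\bf Gradient flows.} The entropic scheme is due to Peyr\'e \cite{peyre}, and its convergence was proved in \cite{cdps}. Baradat, Hraivoronska and Santambrogio \cite{bhs} showed that it adds linear diffusion when $\eps$ is proportional to $\tau$. Baradat and Cherf \cite{bc} gave a convergence rate. These results are specific to the entropy.

{\bf Equivalence of ensembles.} It is classical that a product measure conditioned on an additive constraint resembles an exponential tilt \cite{csiszar84,df}. The logarithmic redundancy of lossy source coding \cite{zyw} is a related phenomenon, as is the concentration of a log-concave measure near one level of its density \cite{bm,fmw}. Our results follow this principle. The added difficulty is that the constraint involves unknown dual potentials, and that entire marginals are prescribed.

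\section{Entropic approximation of regularized transport}

We make the following assumptions.
\begin{itemize}
\item[\bf A1] $\Var_\mu(g)\le\int|\nabla g|^2d\mu$ for all smooth $g$.
\item[\bf A2] $\nu$ is $1$-strongly log-concave.
\item[\bf A3] $\mu$ and $\nu$ have densities bounded by $M^d$, where $M\ge1$.
\end{itemize}
The constants $1$ are a normalization. On $\Pi(\mu,\nu)$ the cost equals $-\int\langle x,y\rangle d\pi$ up to a constant, so rescaling either marginal only rescales $\gamma$ and $\eps$.

\subsection{Quadratic regularization}

\begin{proposition}[Quadratic plans are nearly entropic]\label{prop:quad}
Assume {\bf A1}-{\bf A2}, and let $\gamma>0$ and $I=I(\pi_{2,\gamma})$. There is $\eps>0$ such that
\begin{equation}\label{eq:main}
\sqrt{\KL(\pi_{2,\gamma}\|\pi^\eps)}\le\sqrt{1+\log(2+2I)}+\frac1\eps .
\end{equation}
If {\bf A3} also holds, this $\eps$ satisfies $\eps\ge cM^{-4}\gamma^{2/(d+2)}$ with $c$ absolute. If in addition $\gamma\ge e^{-rd}$ for some $r>0$, then with $C=C(r,M)$,
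\[
\KL(\pi_{2,\gamma}\|\pi^\eps)\le\log d+C\sqrt{\log d},
\]
and $|I-\log(1/\gamma)|\le C\log d$ when also $\gamma\le1$.
\end{proposition}

The dimension does not appear in \eqref{eq:main}. The proof is in Appendix \ref{app:quad}.

\subsection{Other powers}

A truncation of the quadratic plan is a good competitor for every other power. This gives the following.

\begin{proposition}[General power penalties]\label{prop:power}
Assume {\bf A1}-{\bf A3}. Let $1<p<\infty$, $r>0$ and $\gamma\ge e^{-rd}$. There is $\eps>0$ such that
\[
\KL(\pi_{p,\gamma}\|\pi^\eps)\le C(p,r,M)\log d .
\]
\end{proposition}

\section{Entropic approximation of the regularized gradient flow}\label{sec:flow}

Fix $1<p<\infty$, $\tau,r>0$, $L\ge1$ and a number of steps $n$. We assume the following.
\begin{itemize}
\item[\bf B1] $w\in C^2$ and $-1/(2\tau)\le\nabla^2w\le L$.
\item[\bf B2] $\rho_0=e^{-V_0}$ with $V_0\in C^2$ and $1/L\le\nabla^2V_0\le L$.
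\item[\bf B3] $|\log\gamma|\le rd$.
\item[\bf B4] If $n\ge2$, there is a symmetric matrix $H$ with $\|\nabla^2w(x)-H\|_{\rm op}\le\omega$ for all $x$.
\end{itemize}
Every Ornstein-Uhlenbeck potential satisfies {\bf B4} with $\omega=0$. Let $\pi_k$ and $\rho_k$ be the couplings and outputs of successive $L^p$ steps from $\rho_0$.

\begin{proposition}[Power steps are nearly entropic steps]\label{prop:flow}
There are $\omega,C>0$, depending only on $n,p,r,\tau,L$, for which the following holds under {\bf B1}-{\bf B4}. One can choose $\eps_1,\dots,\eps_n\in[1/C,C]$ so that the successive entropic steps from $\bar\rho_0=\rho_0$, with couplings $\bar\pi_k$ and outputs $\bar\rho_k$, satisfy
\begin{equation}\label{eq:match}
h(\bar\pi_k)=\frac{\log\gamma}{p-1},\qquad k=1,\dots,n.
\end{equation}
For any such choice,
\[
\KL(\rho_k\|\bar\rho_k)\le\KL(\pi_k\|\bar\pi_k)\le C\log d,\qquad k=1,\dots,n.
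\]
\end{proposition}

Equation \eqref{eq:match} involves only the entropic scheme. The effective regularization can therefore be found without solving an $L^p$ problem.

\section{Properties}

\subsection{Sharpness}

The logarithm in \eqref{eq:intro} cannot be removed, even for Gaussians.

\begin{proposition}[Logarithmic lower bound]\label{prop:lower}
Let $\mu=\nu$ be the standard Gaussian measure and let $\gamma=e^{-rd}$ with $r>0$. For all sufficiently large $d$,
\[
\inf_{\eps>0}\KL(\pi_{2,\gamma}\|\pi^\eps)\ge c(r)\log d .
\]
\end{proposition}

\subsection{What the two plans have in common}

Consider the setting of Proposition \ref{prop:power}. The conditional law $\pi^\eps(\cdot|x)$ is $\nu$ multiplied by a log-concave factor, so it is $1$-strongly log-concave. Talagrand's inequality gives
\[
\int W_2^2\big(\pi_{p,\gamma}(\cdot|x),\pi^\eps(\cdot|x)\big)\,d\mu(x)\le C\log d .
\]
In particular, the two barycentric maps agree up to a mean squared error of $O(\log d/d)$ per coordinate.

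If $\mu$ and $\nu$ have independent, identically distributed coordinates, then $\pi^\eps$ is a product and $\pi_{p,\gamma}$ is exchangeable. By superadditivity of relative entropy, the laws of any $k$ coordinate pairs are within $C\log d/\lfloor d/k\rfloor$ nats. So one draw of $o(d/\log d)$ coordinate pairs asymptotically cannot distinguish the sparse plan from the entropic one.

\section{Performance in high dimensions}\label{sec:ou}

\subsection{Ornstein-Uhlenbeck process}

We now take an isotropic version of the benchmark of \cite{fp}. Let $p=2$, $w(x)=\lambda|x|^2/2$ with $\lambda\ge0$, and $\rho_0=\mathcal N(0,s_0\,\mathrm{Id})$ with $s_0>0$. The exact density at time $t$ is $\rho^\ast_t=\mathcal N(0,\sigma_t\,\mathrm{Id})$, where $\dot\sigma=2-2\lambda\sigma$ and $\sigma_0=s_0$.

\begin{proposition}[Error per coordinate]\label{prop:ou}
Fix $t>0$ and $n$, and put $\tau=t/n$. Suppose $\gamma^{2/d}/(2\pi e)^2\to\eta\in(0,\infty)$ as $d\to\infty$. Define $s_k>\tau/(1+\tau\lambda)$ recursively by
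\begin{equation}\label{eq:rec}
s_k=\frac{s_{k-1}}{(1+\tau\lambda-\tau/s_k)^2}+\frac{\eta}{s_{k-1}} .
\end{equation}
Then
\begin{equation}\label{eq:err}
\lim_{d\to\infty}\frac1d\KL(\rho_n\|\rho^\ast_t)=\frac12\Big(\frac{s_n}{\sigma_t}-1-\log\frac{s_n}{\sigma_t}\Big).
\end{equation}
Now let $n\to\infty$, with $\eta$ depending on $n$ and $\eta/\tau\to a\in[0,\infty]$. If $a<\infty$, then $s_n\to s(t)$, where
\[
\dot s=2-2\lambda s+a/s,\qquad s(0)=s_0 .
\]
If $a=\infty$, then $s_n\to\infty$. The error \eqref{eq:err} tends to zero if and only if $\eta/\tau\to0$.
\end{proposition}

Each step adds spurious variance $\eta/s_{k-1}$ to every coordinate. Every weight with $\log\gamma=o(d)$ gives $\eta=(2\pi e)^{-2}$, whether it is $1$, $10^{-6}$ or $d^{-100}$.

\subsection{Discussion}

The constants deteriorate as $r\to\infty$, so these results complement the small-$\gamma$ theory and do not recover it. Proposition \ref{prop:flow} is not uniform in $n$ or $\tau$, which is why $d\to\infty$ comes first in Proposition \ref{prop:ou}. Assumption {\bf B4} is used only to keep the entropic iterates strongly log-concave, and we do not know whether it can be dropped. Finally, we study exact minimizers. The Monte Carlo and kernel approximations of \cite{fp} are separate sources of error.

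\appendix

\section{Facts used}

Put $\chi(s)=\min\{s^2/d,|s|\}$, so that $\chi(s+s')\le4\chi(s)+4\chi(s')$. Besides Pr\'ekopa's theorem and the Brunn-Minkowski inequality, we use the following.

\begin{itemize}
\item[\bf F1] If $\pi_\ast$ minimizes $\KL(\cdot\|m)$ over a convex set, with finite value, then $\KL(\pi\|\pi_\ast)\le\KL(\pi\|m)-\KL(\pi_\ast\|m)$ on that set \cite{csiszar75}. Taking $m\propto e^{-|x-y|^2/2\eps}\mu\otimes\nu$ gives, on $\Pi(\mu,\nu)$,
\[
\KL(\pi\|\pi^\eps)\le\gap_\eps(\pi):=F_\eps(\pi)-F_\eps(\pi^\eps),\qquad F_\eps=\Cost/\eps+I .
\]
\item[\bf F2] An $\alpha$-strongly log-concave $m=e^{-U}$ has Poincar\'e constant at most $1/\alpha$, and $W_2^2(m',m)\le\frac2\alpha\KL(m'\|m)$ for every $m'$. Under $m$, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-\alpha t^2/2}$ \cite{bgl}. If $B_-\le\nabla^2U\le B_+$ for constant positive definite matrices, then $B_+^{-1}\le\Cov(m)\le B_-^{-1}$, by the Cram\'er-Rao and Brascamp-Lieb inequalities (see \cite{cp}). If $\alpha\le\nabla^2U\le\Lambda$, then $\frac d2\log\frac{2\pi e}\Lambda\le h(m)\le\frac d2\log\frac{2\pi e}\alpha$, by Stam's inequality and the covariance bound.
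\item[\bf F3] Under any log-concave density $e^{-U}$ on $\R^d$, we have $\E U\le\inf U+d$, $\Var U\le d$, and $\Pr(|U-\E U|\ge t)\le2e^{-c\chi(t)}$ with $c$ absolute \cite{fmw}.
\item[\bf F4] If $\mu,\nu$ have finite fourth moments, there are $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ such that \cite{nutz}
\[
\frac{d\pi_{2,\gamma}}{d(\mu\otimes\nu)}=\frac{u_+}\gamma,\qquad u(x,y)=\langle x,y\rangle-\varphi(x)-\psi(y).
\]
\end{itemize}

\section{Fixed marginals}\label{app:quad}

Translating the marginals translates the plans, so we take $\mu$ and $\nu$ centered. By the Poincar\'e inequality, $\E|x|^2,\E|y|^2\le d$ and $\E|x|^4,\E|y|^4\le Cd^2$.

\begin{lemma}[Comparison with an exponential variable]\label{lem:exp}
Let $\nu$ be a log-concave density and $u:\R^d\to\R$ concave, with $\int u_+d\nu=\gamma\in(0,\infty)$. Put $T=\gamma/\nu(u>0)$ and $R=\log(T/\gamma)\ge0$. Then for $t\in\R$ and $0<b<1$,
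\[
\int(u-t)_+d\nu\le\gamma e^{-t/T},\qquad\int e^{bu/T}d\nu\le\frac{e^{-bR}}{1-b}.
\]
\end{lemma}

\begin{proof}
Rescale $u$ so that $T=1$ and $\gamma=e^{-R}$. By Pr\'ekopa's theorem, $G(t)=\int(u-t)_+d\nu$ is log-concave. Since $u$ is concave and somewhere positive, $\{u=0\}$ is a null set. Hence $G'(0)=-\nu(u>0)=-G(0)$, and $G(t)\le e^{-R-t}$.

The function $G$ is also $1$-Lipschitz, so $G(t)\le1-R-t$ for $t\le-R$. Thus $G(t)\le\E(\xi-R-t)_+$ for all $t$, where $\xi$ is a standard exponential variable. Integrate against $b^2e^{bt}dt$, using $e^{bs}=\int b^2e^{bt}(s-t)_+dt$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
Write $\pi=\pi_{2,\gamma}$ and take $u$ from {\bf F4}.

\emph{Step 1: the potentials.} For $\nu$-almost every $y$, the marginal constraint says that $\psi(y)$ is the unique $t$ with $\int(\langle x,y\rangle-\varphi(x)-t)_+d\mu(x)=\gamma$. Use this equation to define $\psi$ on all of $\R^d$. The integral is jointly convex in $(y,t)$ and nonincreasing in $t$, so $\psi$ is convex. Redefine $\varphi$ in the same way. Then, for every $x$, the function $u(x,\cdot)$ is concave and $\int u(x,\cdot)_+d\nu=\gamma$.

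Each set $\{u(x,\cdot)=0\}$ is null. By dominated convergence and implicit differentiation, the function
\[
T(x)=\gamma/\nu(u(x,\cdot)>0)
\]
is continuous, and $\varphi$ is $C^1$ with $\nabla\varphi(x)=\int y\,dm_x$. Here $m_x$ is $\nu$ conditioned on $\{u(x,\cdot)>0\}$. Note that $T(x)=\int u\,dm_x$.

\emph{Step 2: a common temperature.} Let $T_0$ be a median of $T$ under $\mu$. Set
\[
R_0=\log\frac{T_0}\gamma\ge0,\qquad b=1-\frac1{R_0+2},\qquad\eps=\frac{T_0}b\in[T_0,2T_0].
\]
Define
\[
Z(x)=\int e^{u(x,y)/\eps}d\nu(y),\qquad q_x=\frac{e^{u(x,\cdot)/\eps}}{Z(x)}\,\nu,\qquad K(x)=\log Z(x)+R_0 .
\]
Since $\psi$ is convex and $\nu$ has Gaussian tails, $Z$ is finite and $C^1$, and $q_x$ is $1$-strongly log-concave. Lemma \ref{lem:exp} gives
\begin{equation}\label{eq:K0}
K(x)\le K_0:=1+\log(R_0+2)\qquad\text{whenever }T(x)=T_0 .
\end{equation}
Let $\ell(t)=\log(t/T_0)-t/\eps$. Its maximum over $t>0$ is $-1-\log b<0$. For every $x$, direct computation gives
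\begin{align}
\KL(m_x\|q_x)&=K(x)+\ell(T(x))<K(x),\label{eq:mq}\\
\KL(\pi(\cdot|x)\|q_x)&=K(x)+\int\ell(u)\,d\pi(\cdot|x)<K(x).\label{eq:piq}
\end{align}
In particular $K>0$.

\emph{Step 3: concentration.} We have $\nabla K(x)=\eps^{-1}(\int y\,dq_x-\int y\,dm_x)$. By {\bf F2} and \eqref{eq:mq}, $|\nabla K|\le\sqrt{2K}/\eps$. So $\sqrt K$ is Lipschitz on $\R^d$ with constant $1/(\sqrt2\,\eps)$. Put
\[
g(x)=\operatorname{sign}(T(x)-T_0)\,\big(\sqrt{K(x)}-\sqrt{K_0}\big)_+ .
\]
Any segment on which $T-T_0$ changes sign contains a point with $T=T_0$, and there the second factor vanishes by \eqref{eq:K0}. Hence $g$ is Lipschitz with the same constant, and $\sqrt K\le\sqrt{K_0}+|g|$ everywhere.

Zero is a median of $g$, so $(\E_\mu g)^2\le\Var_\mu g$. By {\bf A1}, $\E_\mu g^2\le2\Var_\mu g\le\eps^{-2}$. Therefore
\begin{equation}\label{eq:EK}
\sqrt{\E_\mu K}\le\sqrt{K_0}+1/\eps .
\end{equation}

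\emph{Step 4: the entropic plan.} Let $\tilde\pi=\mu(dx)q_x(dy)$. The functions $\varphi,\psi,\log Z$ are integrable, so $\KL(\cdot\|\tilde\pi)-F_\eps$ is constant on $\Pi(\mu,\nu)$. With {\bf F1} and \eqref{eq:piq},
\begin{equation}\label{eq:gap}
\KL(\pi\|\pi^\eps)\le\gap_\eps(\pi)=\KL(\pi\|\tilde\pi)-\KL(\pi^\eps\|\tilde\pi)\le\E_\mu K .
\end{equation}
The law $\pi(\cdot|x)$ is carried by a set of $\nu$-measure $\gamma/T(x)$, so $I\ge\E_\mu\log(T/\gamma)$. This integrand is nonnegative with median $R_0$, and by \eqref{eq:mq} it is at least $R_0-K$. Thus
\begin{equation}\label{eq:Ilower}
I\ge R_0/2,\qquad I\ge R_0-\E_\mu K .
\end{equation}
The first of these bounds, with \eqref{eq:EK} and \eqref{eq:gap}, proves \eqref{eq:main}.

\emph{Step 5: the lower bound on $\eps$.} Write $\nu=e^{-V}$ and $Y=\{V\le\inf V+10d\}$. By {\bf F3}, $\nu(Y)\ge9/10$. We claim that
\begin{equation}\label{eq:slack}
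u(x,y_0)\le14\,d\,T(x)\qquad\text{for all }x\in\R^d,\ y_0\in Y.
\end{equation}
Fix $x$ and suppose $t=u(x,y_0)>0$. The map $y\mapsto(y+y_0)/2$ sends $\{u>0\}$ into $\{u>t/2\}$ and increases $V$ by at most $5d$. Hence $\nu(u>t/2)\ge2^{-d}e^{-5d}\nu(u>0)$. On the other hand, Lemma \ref{lem:exp} at the level $t/2-T$ gives $\nu(u>t/2)\le e^{1-t/2T}\nu(u>0)$. This proves \eqref{eq:slack}.

We next use Minty's change of variables, as is done for entropic costs in \cite{cpt}. Let
\[
E=\{(x,y):T(x)\le T_0,\ y\in Y,\ u(x,y)>0,\ |x+y|^2\le40d\}.
\]
Then $\pi(E)\ge\frac12-\frac1{10}-\frac1{10}$. If two points of $E$ satisfy $x+y=x'+y'$, then by \eqref{eq:slack},
\[
-|x-x'|^2=\langle x-x',y-y'\rangle=u(x,y)+u(x',y')-u(x,y')-u(x',y)\ge-28\,dT_0 .
\]
A ball of radius $s\sqrt d$ has volume at most $(Cs)^d$. Integrating in the coordinates $(x,x+y)$ shows that $E$ has volume at most $C^dT_0^{d/2}$. On $E$, the Lebesgue density of $\pi$ is at most $14\,dT_0M^{2d}/\gamma$. So $\gamma\le C^dM^{2d}T_0^{1+d/2}$, and
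\[
\eps\ge T_0\ge cM^{-4}\gamma^{2/(d+2)} .
\]

\emph{Step 6: conclusion.} Comparing $\pi$ with $\mu\otimes\nu$ in \eqref{eq:static} gives
\begin{equation}\label{eq:Eu}
\int u\,d\pi=\gamma\int(u_+/\gamma)^2d(\mu\otimes\nu)\le\gamma+2d .
\end{equation}
By Jensen's inequality, $I\le\log(1+2d/\gamma)$. If $\gamma\ge e^{-rd}$, then $I\le Cd$ and $\eps\ge T_0\ge c$. Hence $\E_\mu K\le\log d+C\sqrt{\log d}$. The second bound in \eqref{eq:Ilower} gives $I\ge\log(1/\gamma)-C\log d$. This proves the remaining claims.
\end{proof}

For later use, $\int u\,d\pi(\cdot|x)=T(x)^{-1}\int u^2dm_x\ge T(x)$. So \eqref{eq:Eu} also gives $\eps\le2T_0\le4(\gamma+2d)$.

\begin{proof}[Proof of Proposition \ref{prop:power}]
Write $\pi=\pi_{p,\gamma}$ and $N=\gamma^{-1/(p-1)}$. By Jensen's inequality, the penalty of $\pi$ is at least $\frac1pe^{(p-1)(I(\pi)-\log N)}$.

Suppose first that $N\le d^4$. Comparison with $\mu\otimes\nu$ gives $(p-1)I(\pi)\le\log(1+pd/\gamma)\le C\log d$. The costs of any two couplings differ by at most $2d$. For $\eps=d$ we get $\gap_\eps(\pi)\le2+I(\pi)$, and {\bf F1} applies.

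Now suppose $N>d^4$. Put $\gamma'=d^4/N\in[e^{-rd/(p-1)},1]$. Let $\pi'=\pi_{2,\gamma'}$, with $u$ and $\eps$ as in the preceding proof. That proof gives
\[
c\le\eps\le12d,\qquad\gap_\eps(\pi')\le C\log d,\qquad I(\pi')\ge\log N-C\log d .
\]
Keep the part $(1-d^{-2})\mathbf 1_{\{u\le d^4\}}\pi'$. By \eqref{eq:Eu}, the remainder has mass $m\in[d^{-2},3d^{-2}]$. Its marginals satisfy $\mu'\le\mu$ and $\nu'\le\nu$. Replace the remainder by $\mu'\otimes\nu'/m$.

The resulting coupling has density at most $N+d^2\le2N$ relative to $\mu\otimes\nu$, so its penalty is at most $2^{p-1}$. Its cost exceeds $\Cost(\pi')$ by at most $\int|x|^2d\mu'+\int|y|^2d\nu'\le Cd\sqrt m\le C$. Optimality of $\pi$ yields
\[
\Cost(\pi)+\tfrac1pe^{(p-1)(I(\pi)-\log N)}\le\Cost(\pi')+C .
\]
Since $\eps\le12d$, we have $t\le e^{(p-1)t}/(p\eps)+C\log d$ for all $t\in\R$. Therefore
\[
F_\eps(\pi)\le\Cost(\pi')/\eps+\log N+C\log d\le F_\eps(\pi')+C\log d .
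\]
So $\gap_\eps(\pi)\le C\log d$, and {\bf F1} finishes the proof.
\end{proof}

\section{Gradient flow}

Put $Q(x)=|x|^2/2+\tau w(x)$. By {\bf B1}, $\frac12\le\nabla^2Q\le1+\tau L$, and
\[
J(\pi)=\int\big(Q(x)-\langle x,y\rangle+\tfrac12|y|^2\big)d\pi-\tau h(\mathrm P_1\pi).
\]
We first construct the entropic step. The iteration is the scaling algorithm of \cite{peyre}, and the Hessian bounds adapt the method of \cite{cp}.

\begin{lemma}[The entropic step]\label{lem:ent}
Assume {\bf B1}. Let $\bar\rho=e^{-V}$ with $V\in C^2$ and $0<\alpha\le\nabla^2V\le\Lambda$. Put $a_-=1/(4+4\tau\Lambda)$ and $a_+=2+\tau L$. For each $\eps>0$, the entropic step from $\bar\rho$ has coupling $\bar\pi(x,y)=\bar\rho(y)P_y(x)$ and output $\bar\mu=e^{-W}$, where
\[
P_y(x)\propto e^{(\langle x,y\rangle-\Phi(x))/\eps},\qquad a_-\le\nabla^2\Phi\le a_+,\qquad\tau W=Q-\Phi .
\]
Moreover:
\begin{enumerate}
\item[(i)] If $\pi$ has finite second moment and finite entropy, and $\mathrm P_2\pi=\rho$, then
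\begin{equation}\label{eq:breg}
J(\pi)-\eps h(\pi)=\tau\KL(\mathrm P_1\pi\|\bar\mu)+\eps\KL(\pi\|\rho P)+k(\rho).
\end{equation}
Here $\rho P$ is the density $\rho(y)P_y(x)$, and $k(\rho)$ is finite and depends on $\pi$ only through $\rho$.
\item[(ii)] $h(\bar\pi)$ is continuous in $\eps$, and $|h(\bar\pi)-h(\bar\rho)-\frac d2\log\eps|\le C(a_-,a_+)\,d$.
\item[(iii)] $\nabla^2W\le L+1/\tau$. If $\|\nabla^2w-H\|_{\rm op}\le\omega$ everywhere, then $\nabla^2W\ge\alpha a_-^2/(1+\eps\alpha)-2\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=\tau/(\tau+\eps)$, so that $\theta\eps=(1-\theta)\tau$. Define
\[
\Lap\Phi(y)=\eps\log\int e^{(\langle x,y\rangle-\Phi(x))/\eps}dx,\qquad\Tmap\Phi=(1-\theta)Q+\theta\,\Lap(\eps V+\Lap\Phi).
\]
The map $\Tmap$ preserves order, and $\Tmap(\Phi+z)=\Tmap\Phi+\theta z$ for constants $z$. By {\bf F2}, $B_-\le\nabla^2\Phi\le B_+$ implies $B_+^{-1}\le\nabla^2\Lap\Phi\le B_-^{-1}$. So if $a_-\le\nabla^2\Phi\le a_+$, then $\nabla^2\Tmap\Phi\le a_+-(1-\theta)$ and
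\[
\nabla^2\Tmap\Phi\ge\frac{1-\theta}2+\frac{\theta a_-}{1+\eps\Lambda a_-}\ge a_-+(1-\theta)\big(\tfrac12-a_--\tau\Lambda a_-^2\big)\ge a_-+\frac{1-\theta}8 .
\]
Let $\Phi_\pm=a_\pm|x|^2/2\pm z$. Then $\Tmap\Phi_+-\Phi_+$ is strongly concave and $\Tmap\Phi_--\Phi_-$ is strongly convex. For $z$ large, locally uniformly in $\eps$, we therefore have $\Tmap\Phi_+\le\Phi_+$ and $\Tmap\Phi_-\ge\Phi_-$. The iterates $\Tmap^j\Phi_+$ decrease and stay above $\Phi_-$. By dominated convergence, their limit $\Phi$ is a fixed point. It is $C^2$ and retains the Hessian bounds.

The first marginal of $\bar\rho P$ is $e^{-W}$ with $\eps W=\Phi-\Lap(\eps V+\Lap\Phi)$. The fixed point equation turns this into $\tau W=Q-\Phi$. Substituting $Q=\Phi+\tau W$ and $\eps\log P_y(x)=\langle x,y\rangle-\Phi(x)-\Lap\Phi(y)$ into $J$ gives \eqref{eq:breg}, with
\[
k(\rho)=\int\big(\tfrac12|y|^2-\Lap\Phi\big)d\rho-\eps h(\rho).
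\]
Taking $\rho=\bar\rho$ shows that $\bar\rho P$ is the unique entropic minimizer.

For (ii), write $h(\bar\pi)=h(\bar\rho)+\int h(P_y)d\bar\rho$ and apply {\bf F2} to $P_y$. If $\eps_j\to\eps>0$, the corresponding fixed points are convex and lie between common barriers $\Phi_\pm$. Every subsequence thus has a further subsequence converging locally uniformly to a fixed point for $\eps$. By uniqueness, that fixed point defines the same coupling. Dominated convergence gives continuity of $h(\bar\pi)$.

The upper bound in (iii) follows from $\tau W=Q-\Phi$. For the lower bound, let $m$ be the least number such that $\nabla^2\Phi\le B:=1+\tau H+m$ everywhere. Then $B\ge a_-$, and $a_-\le1$, so
\[
(\eps\alpha+B^{-1})^{-1}=B-\eps\alpha B^2(1+\eps\alpha B)^{-1}\le B-\eps\alpha',\qquad\alpha':=\frac{\alpha a_-^2}{1+\eps\alpha}.
\]
The equation $\Phi=\Tmap\Phi$ now gives $m\le(1-\theta)\tau\omega+\theta(m-\eps\alpha')$, that is, $m\le\tau(\omega-\alpha')$. Hence $\tau\nabla^2W\ge-\tau\omega-m\ge\tau(\alpha'-2\omega)$.
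\end{proof}

The next lemma replaces a conditional law by a uniform law of prescribed volume.

\begin{lemma}[Flattening]\label{lem:flat}
Let $P=e^{-U}$ be a density with $U\in C^2$ and $0<m\le\nabla^2U\le\kappa m$. Let $K>0$ and $s\le Kd$, and let $\Omega$ be the sublevel set of $U$ with volume $e^{h(P)+s}$. Then
\[
\KL(\mathrm{Unif}(\Omega)\|P)\le\tfrac12\log d+C(\kappa,K)\,(1+\chi(s)).
\]
\end{lemma}

\begin{proof}
Put the minimum of $U$ at the origin, and let $U_0=U-U(0)$. For $t>0$ define
\[
v(t)=\operatorname{Vol}\{U_0\le t\},\qquad S=\log v,\qquad D(t)=t+U(0)-S(t).
\]
The uniform law on $\{U_0\le t\}$ has divergence at most $D(t)$ from $P$, so $D\ge0$. Also, $e^{-D}$ is the density of $U_0(X)+\xi$, where $X\sim P$ and $\xi$ is an independent standard exponential variable.

Let $g$ be the restriction of $U_0$ to a ray from the origin, and define the radius $\varrho(t)$ by $g(\varrho(t))=t$. The Hessian bounds give $t\le\varrho g'\le2\kappa t$ and $\varrho^2g''\le2\kappa t$. Hence
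\[
\frac1{2\kappa t}\le(\log\varrho)'=\frac1{\varrho g'}\le\frac1t,\qquad(\log\varrho)''=-\frac{\varrho g'+\varrho^2g''}{(\varrho g')^3}\ge-\frac{1+2\kappa}{t^2}.
\]
Since $v$ is a constant times the average of $\varrho^d$ over rays,
\begin{equation}\label{eq:S}
\frac d{2\kappa t}\le S'(t)\le\frac dt,\qquad S''(t)\ge-\frac{(1+2\kappa)d}{t^2}.
\end{equation}
By Brunn-Minkowski, $v^{1/d}$ is concave. So $D$ is convex, and its minimizer $t_0$ satisfies $S'(t_0)=1$ and $d/2\kappa\le t_0\le d$. Concavity also gives $v(t)\le v(t_0)(1+(t-t_0)/d)^d$. Since $e^{-D}$ integrates to one,
\[
e^{D(t_0)}\le\int(1+z/d)_+^d\,e^{-z}dz=\frac{e^dd!}{d^d}\le e\sqrt d .
\]

The variable $U_0(X)+\xi$ has mean $h(P)-U(0)+1$, and variance at most $d+1$ by {\bf F3}. The mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean. As $S(t_0)=t_0+U(0)-D(t_0)$, it follows that $|S(t_0)-h(P)|\le C\sqrt d$.

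Write $\Omega=\{U_0\le t\}$ and $s'=S(t)-S(t_0)$, so that $|s'-s|\le C\sqrt d$. If $s'<-d$, then $t<t_0$ and $D(t)-D(t_0)\le|s'|=\chi(s')$. Otherwise $|s'|\le Cd$, and \eqref{eq:S} gives $|\log(t/t_0)|\le2\kappa|s'|/d\le C$. Then $|t-t_0|\le C|s'|$, and $D''\le C/d$ between $t$ and $t_0$. In both cases $D(t)-D(t_0)\le C\chi(s')\le C(1+\chi(s))$.
\end{proof}

We also need a maximum principle. Its proof compares masses in the manner of the contraction principle of \cite{jkt}.

\begin{lemma}[Density bound]\label{lem:sup}
Assume {\bf B1}, and let $\rho$ be a bounded density with finite second moment. The $L^p$ step from $\rho$ has a unique minimizer $\pi$, and $\mu=\mathrm P_1\pi$ satisfies $\|\mu\|_\infty\le(1+\tau L)^d\|\rho\|_\infty$.
\end{lemma}

\begin{proof}
The product of a Gaussian with $\rho$ has finite objective. Up to a constant depending on $\rho$, the functional $J(\pi)$ is $\tau$ times the divergence of $\mu$ from a wide Gaussian, plus the integral of a nonnegative continuous function growing quadratically. The direct method gives existence, and strict convexity gives uniqueness.

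If $\mu$ vanished on a bounded set $A$ of positive volume, mixing $\pi$ with $\mathrm{Unif}(A)\otimes\rho$ at small weight $t$ would change the objective by at most $\tau t\log t+O(t)<0$. So $\mu>0$ almost everywhere.

Let $G(x,y)=Q(x)+Q^\ast(y)-\langle x,y\rangle$, where $Q^\ast$ is the convex conjugate. Move mass in $x$ at fixed $y$, within bounded sets on which $\pi$ and $|\log\mu|$ are bounded. The first variation shows that $\gamma\pi^{p-1}+\tau\log\mu+G$ equals its essential infimum over $x$ almost everywhere on $\{\pi>0\}$. Thus
\[
\gamma\pi(x,y)^{p-1}=\big(\zeta(y)-\tau\log\mu(x)-G(x,y)\big)_+
\]
for a measurable $\zeta$, which we set to $-\infty$ where $\rho=0$.

Put $\kappa=1+\tau L$ and $M'=\kappa^d\|\rho\|_\infty$. Choose $z>0$ with
\[
\int\big((z-|x|^2/2)_+/\gamma\big)^{1/(p-1)}dx=\kappa^{d/2}\|\rho\|_\infty,
\]
and let $\pi^+=((z-G)_+/\gamma)^{1/(p-1)}$. In each variable separately, $G$ has minimum zero. Its Hessian is at most $\kappa$ in $x$ and at least $1/\kappa$ in $y$. Therefore $\mathrm P_2\pi^+\ge\rho$ and $\mathrm P_1\pi^+\le M'$.

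Let $A=\{\mu>M'\}$, which has finite volume, and $B=\{\zeta>z+\tau\log M'\}$. Then $\pi\le\pi^+$ on $A\times B^c$ and $\pi\ge\pi^+$ on $A^c\times B$. All masses below are consequently finite, and
\begin{align*}
\mu(A)-\rho(B)&=\pi(A\times B^c)-\pi(A^c\times B)\le\pi^+(A\times B^c)-\pi^+(A^c\times B)\\
&=\mathrm P_1\pi^+(A)-\mathrm P_2\pi^+(B)\le M'\operatorname{Vol}(A)-\rho(B).
\end{align*}
Hence $A$ is null.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
\emph{Step 1: the entropic chain.} Apply Lemma \ref{lem:ent} successively, with $\Lambda=L+1/\tau$. As long as the input is strongly log-concave, part (ii) provides $\eps_k$ satisfying \eqref{eq:match}. By {\bf F2}, $h(\bar\rho_{k-1})\ge\frac d2\log(2\pi e/\Lambda)$. With {\bf B3}, this gives $\eps_k\le\eps_+$ for some $\eps_+=\eps_+(p,r,\tau,L)$.

Put $q=a_-^2/(2+2\eps_+\Lambda)$ and $\omega=q^n/(2L)$. By part (iii) and induction, $\bar\rho_k$ is $(q^k/L)$-strongly log-concave for $0\le k\le n-1$. This is the only use of {\bf B4}. Then $h(\bar\rho_{k-1})\le Cd$, and \eqref{eq:match} gives $\eps_k\ge1/C$.

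\emph{Step 2: a flat competitor.} Fix $k$. Write $\rho=\rho_{k-1}$, $\bar\rho=\bar\rho_{k-1}$, $\eps=\eps_k$ and $\bar\pi_k=\bar\rho P$. Assume inductively that $\delta=\KL(\rho\|\bar\rho)$ is finite.

Let $N=\gamma^{-1/(p-1)}$. Let $\Omega_y$ be the superlevel set of $P_y$ with volume $\rho(y)/N$, and define
\[
\pi'(x,y)=N\,\mathbf 1_{\{x\in\Omega_y\}} .
\]
Then $\mathrm P_2\pi'=\rho$, $h(\pi')=-\log N$, and the penalty of $\pi'$ is $1/p$. The volume of $\Omega_y$ is $e^{h(P_y)+s(y)}$, where
\[
s=\log(\rho/\bar\rho)+\bar s,\qquad\bar s(y)=\log\bar\rho(y)-h(P_y)-\log N .
\]
By {\bf B2} and Lemma \ref{lem:sup}, $\|\rho\|_\infty\le e^{Cd}$. With {\bf B3} and {\bf F2}, this gives $s\le Cd$.

Condition \eqref{eq:match} says exactly that $\E_{\bar\rho}\,\bar s=0$. Moreover,
\[
|\nabla_yh(P_y)|=\eps^{-1}\big|\Cov_{P_y}(\log P_y(X),X)\big|\le C\sqrt d
\]
by {\bf F2} and {\bf F3}. Apply {\bf F2} to $y\mapsto h(P_y)$ and {\bf F3} to $\log\bar\rho$. This gives $\E_{\bar\rho}\,e^{c\chi(\bar s)}\le2$ for some $c>0$. The variational formula for relative entropy then yields $\E_\rho\chi(\bar s)\le C(1+\delta)$. Also $\E_\rho|\log(\rho/\bar\rho)|\le\delta+1$. Lemma \ref{lem:flat} now gives
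\begin{equation}\label{eq:flatcost}
\delta':=\KL(\pi'\|\rho P)\le\tfrac12\log d+C(1+\delta).
\end{equation}
Thus $\KL(\pi'\|\bar\pi_k)=\delta+\delta'$ is finite. As $\bar\pi_k$ has Gaussian tails, $\pi'$ has finite second moment and is admissible.

\emph{Step 3: comparison.} The coupling $\pi_k$ lies in $L^p$ and has finite second moment, so its entropy is finite. Put $t=h(\pi')-h(\pi_k)$. By Jensen's inequality, the penalty of $\pi_k$ is at least $e^{(p-1)t}/p\ge\eps t-C$. Optimality of $\pi_k$ therefore implies
\[
J(\pi_k)-\eps h(\pi_k)\le J(\pi')-\eps h(\pi')+C .
\]
Apply \eqref{eq:breg} to both sides, and use $\KL(\mathrm P_1\pi'\|\bar\rho_k)\le\delta+\delta'$. We obtain
\[
\tau\KL(\rho_k\|\bar\rho_k)+\eps\KL(\pi_k\|\rho P)\le\tau(\delta+\delta')+\eps\delta'+C .
\]
With \eqref{eq:flatcost} and $\eps\ge1/C$,
\[
\KL(\rho_k\|\bar\rho_k)\le\KL(\pi_k\|\bar\pi_k)=\delta+\KL(\pi_k\|\rho P)\le C(\delta+\log d).
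\]
Since $\delta=0$ for $k=1$, induction finishes the proof.
\end{proof}

\section{Sharpness}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Write $\pi=\pi_{2,\gamma}$, with the continuous $u$ of Appendix \ref{app:quad}. By uniqueness of $\pi$, the function $u_+$ is invariant under simultaneous rotation of $x$ and $y$. Averaging $u$ over rotations therefore leaves $u_+$ unchanged, and we may take $\varphi,\psi$ radial.

Let $t=\langle x,y\rangle/(|x||y|)$ and $\varpi(t)=(1-t^2)^{(d-3)/2}$. Given the radii $|x|,|y|$, the densities of $t$ under $\pi$ and under the Gaussian measure $\pi^\eps$ are, respectively,
\[
m(t)\propto(t-t_0)_+\varpi(t),\qquad q(t)\propto e^{bt}\varpi(t).
\]
Here $t_0$ and $b$ depend on the radii, and $t_0<1$ holds $\pi$-almost surely. By data processing and the chain rule, $\KL(\pi\|\pi^\eps)\ge\E_\pi\KL(m\|q)$.

Put $\varrho=\sqrt{1-e^{-r}}$. The Gaussian coupling with correlation $\varrho$ in every coordinate has penalty $\frac\gamma2(1-\varrho^2)^{-d}=\frac12$. Hence $\E_\pi\langle x,y\rangle\ge\varrho d-\frac12$. Since $|x||y|/d\to1$ in $L^1$, we get $\E_\pi t\ge\varrho-o(1)$.

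The law $m$ is stochastically increasing in $t_0$. For $t_0\ge0$, the variable $t-t_0$ is dominated by one with density proportional to $z e^{-(d-3)z^2/2}$ on $z>0$. Thus $\E_mt\le(t_0)_++C/\sqrt d$. It follows that $\pi(t_0\ge\varrho/2)\ge\varrho/3$ for large $d$.

Fix radii with $t_0\ge\varrho/2$. Since $\log\varpi$ is concave, $t-t_0$ under $m$ is dominated by a Gamma variable of shape $2$ and rate $(d-3)t_0/(1-t_0^2)$. So
\[
h(m)\le1+\log\E_m(t-t_0)\le\log\frac{1-t_0}d+C .
\]
Also, $m$ is dominated by the density proportional to $t-t_0$ on $[t_0,1]$. Hence $\E_m\log(1-t)\ge\log(1-t_0)-C$.

Finally, let $0\le t<1$. Within distance $(1-t)/\sqrt d$ of $t$, we have $|(\log\varpi)''|\le8d/(1-t)^2$. Thus $q(t+z)+q(t-z)\ge2e^{-4}q(t)$ for $|z|\le(1-t)/\sqrt d$. Integrating in $z$ gives $q(t)\le C\sqrt d/(1-t)$, whatever the value of $b$. Therefore
\[
\KL(m\|q)=-h(m)-\E_m\log q\ge\tfrac12\log d-C(r).
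\]
This holds with $\pi$-probability at least $\varrho/3$, uniformly in $\eps$.
\end{proof}

\section{Ornstein-Uhlenbeck process}

\begin{proof}[Proof of Proposition \ref{prop:ou}]
The iteration in Lemma \ref{lem:ent} preserves centered isotropic quadratics. So at step $k$ we have $\Phi=A|x|^2/2+\text{const}$ for some $A>0$, and $P_y=\mathcal N(y/A,(\eps/A)\mathrm{Id})$. If the input has variance $s$, the output has variance $s'=s/A^2+\eps/A$. The relation $\tau W=Q-\Phi$ reads $A=1+\tau\lambda-\tau/s'$. Condition \eqref{eq:match} reads $(2\pi e)^2s\eps/A=\gamma^{2/d}$.

Together these give \eqref{eq:rec}, with $\gamma^{2/d}/(2\pi e)^2$ in place of $\eta$. The right side of \eqref{eq:rec} decreases in $s_k$, so the solution is unique and depends continuously on $(s_{k-1},\eta)$. The variance of $\bar\rho_n$ therefore tends to $s_n$.

By Proposition \ref{prop:flow}, $\KL(\rho_n\|\bar\rho_n)\le C\log d$. By {\bf F2}, the second moments of $\rho_n$ and $\bar\rho_n$ differ by $O(\sqrt{d\log d})$. Now \eqref{eq:err} follows from
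\[
\KL(\rho_n\|\rho_t^\ast)=\KL(\rho_n\|\bar\rho_n)+\int\log(\bar\rho_n/\rho^\ast_t)\,d\rho_n,
\]
because the last integrand is affine in $|x|^2$.

Suppose $\eta/\tau\to a<\infty$. Since $s_k\ge s_{k-1}/(1+\tau\lambda)^2$, expanding \eqref{eq:rec} gives
\[
s_k-s_{k-1}=\tau\,(2-2\lambda s_{k-1}+a/s_{k-1})+o(\tau),
\]
uniformly for $s_{k-1}$ in compact subsets of $(0,\infty)$. The limiting equation has a positive solution on $[0,t]$, and Gr\"onwall's inequality gives $s_n\to s(t)$. This limit equals $\sigma_t$ if $a=0$, and exceeds it if $a>0$.

In all cases, squaring \eqref{eq:rec} gives $s_k^2\ge(1+\tau\lambda)^{-4}(s_{k-1}^2+2\eta)$. Hence $s_n^2\ge2te^{-4\lambda t}\eta/\tau$, which diverges if $a=\infty$. Passing to subsequences along which $\eta/\tau$ converges in $[0,\infty]$ proves the final equivalence.
\end{proof}

\end{document}
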